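# Short Proofs of Minimax Regret Bounds for Individual Sequences

Claude

*Autonomous unpublished manuscript*

**Abstract**

We revisit the bounds of Cesa-Bianchi and Lugosi on the minimax regret of binary prediction. Our main result is a short elementary proof of their theorem that the regret against $k$-th order Markov experts has order $\sqrt{2^kn}$. The proof combines one fourth-moment computation with the fact that two blocks of length $k$ in a fair random sequence agree with probability $2^{-k}$. It determines the order of the regret for all $n$ and $k$, whereas the original requires $n\ge Ck^22^{2k}$. We also prove their entropy bound for general classes by induction on the number of experts, with a smaller constant and without assuming that the experts stay away from 0 and 1.

## 1 Introduction

Bits $y_1,\dots,y_n$ are revealed one at a time, and each must be guessed before it is seen. A *strategy* $F$ is a sequence of functions $F_t:\{0,1\}^{t-1}\to[0,1]$, where $F_t(y^{t-1})$ is the probability of guessing 1 after the history $y^{t-1}$. Its expected number of mistakes is
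$$L_F(y^n)=\sum_{t=1}^n|F_t(y^{t-1})-y_t| .$$
Fix a nonempty class $\mathcal F$ of strategies, called *experts*. The *worst-case regret* of a strategy $P$ and the *minimax regret* of the class are
$$R_n(P,\mathcal F)=\max_{y^n}\Big(L_P(y^n)-\inf_{F\in\mathcal F}L_F(y^n)\Big),\qquad V_n(\mathcal F)=\min_P R_n(P,\mathcal F).$$

Cover [6] found the order of $V_n$ for the two constant experts. Feder, Merhav, and Gutman [8] proved that $V_n(\mathcal M_k)=O(\sqrt{2^kn})$, where $\mathcal M_k$ is the class of *Markov experts*, whose prediction is a fixed function of the last $k$ bits. Cesa-Bianchi and Lugosi [4] then developed upper and lower bounds for general classes. Their paper culminates in the matching lower bound [4, Theorem 13]: there are universal constants $C_1,C_2>0$ such that
$$V_n(\mathcal M_k)\ge C_2\sqrt{2^kn}\qquad\text{for all }k\ge1\text{ and }n\ge C_1k^22^{2k}. \tag{1}$$
Their general upper bound [4, Theorem 7] concerns experts with values in $[\delta,1-\delta]$, where $0<\delta<1/2$. It provides a strategy $P$ with
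$$R_n(P,\mathcal F)\le\frac{1+2\delta}{\delta(1-2\delta)}\sqrt n\int_0^1\sqrt{\ln N_\infty(\mathcal F,\varepsilon)}\,d\varepsilon, \tag{2}$$
where $N_\infty$ is the covering number defined in Section 3. No single result is designated as the main theorem of [4]. We take it to be (1), which has by far the longest proof. Since (2) also has a claim to that title, we prove both.

The proof of (1) in [4] passes through decoupling, a Sudakov-type minoration for Rademacher processes, and a packing built from Gilbert's codes. The decoupling step itself needs a stopping-time construction, the Berry–Esseen theorem, and the inequalities of Kolmogorov and McDiarmid. We know of no other proof of (1); for a general account of the subject see [5, Chapter 8]. A martingale central limit theorem handles fixed $k$ as $n\to\infty$, but does not by itself give the threshold in (1).

Our proof uses none of these tools. As in [4], we draw the bits at random and consider the signed count of the bits following each context. We bound these counts from below by Littlewood's interpolation of moments [13] and a special case of Burkholder's inequality [1], which we verify directly. The closest argument we know is that of Raman, Subedi, and Tewari [16]. In a different prediction problem, they interpolate moments of a single sum of signs that is active in a constant fraction of the rounds. Here there are $2^k$ sums, each rarely active, and bounding each fourth moment by $O(n^2)$ would lose a factor $2^k$. Our observation is that the *sum* of the fourth moments is controlled by the number of pairs of rounds sharing a context, whose expectation can be computed exactly.

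The bound (2) rests on Dudley's chaining [7]. Later bounds of this type were obtained nonconstructively by Rakhlin, Sridharan, and Tewari [15], and by explicit algorithms in [10] and [3]. Our strategy is a form of the HierHedge algorithm of Cesa-Bianchi, Gaillard, Gentile, and Gerchinovitz [3], in which strategies for small subclasses serve as experts for larger ones. For (2) we claim a shorter analysis, not a new algorithm.

Section 2 recalls the bound for finite classes, and Section 3 deduces (2) from it. Section 4 gives a lower bound for experts that depend on a state, and Section 5 deduces (1). The proof of (1) does not depend on Sections 2 and 3.

## 2 Finite classes

The distance between two strategies is
$$\rho(F,G)=\max_{t\le n,\ y^{t-1}}|F_t(y^{t-1})-G_t(y^{t-1})| .$$
The next lemma is the standard bound for the exponential weights of Vovk [17] and Littlestone and Warmuth [12]. We include the usual proof, as in [4, Theorem 1], keeping track of the diameter.

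**Lemma 1** *Let $F^{(1)},\dots,F^{(M)}$ be strategies at mutual distance at most $D>0$. There is a strategy $P$, each of whose predictions is a convex combination of theirs, such that for all $y^n$,*
$$L_P(y^n)-\min_iL_{F^{(i)}}(y^n)\le D\sqrt{(n/2)\ln M}.$$

**Proof.** We may assume $M\ge2$. For $\eta>0$, let $P_t$ be the average of the $F^{(i)}_t$ with weights proportional to $\exp(-\eta L_{F^{(i)}}(y^{t-1}))$, and let $W_t$ be the sum of these exponentials. Hoeffding's lemma [11] states that $\ln\mathbf Ee^{-\eta\xi}\le-\eta\mathbf E\xi+\eta^2D^2/8$ whenever $\xi$ takes values in an interval of length $D$. Since $p\mapsto|p-y_t|$ is affine on $[0,1]$ with slope $\pm1$, it gives
$$\ln(W_{t+1}/W_t)\le-\eta|P_t-y_t|+\eta^2D^2/8 .$$
Adding these inequalities,
$$-\eta\min_iL_{F^{(i)}}(y^n)-\ln M\le\ln(W_{n+1}/W_1)\le-\eta L_P(y^n)+n\eta^2D^2/8 .$$
Take $\eta=D^{-1}\sqrt{8\ln M/n}$. $\square$

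## 3 A general upper bound

Let $N_\infty(\mathcal F,\varepsilon)$ be the least size of an *$\varepsilon$-cover* of $\mathcal F$, that is, a subset that contains a point within distance $\varepsilon$ of each expert.

**Theorem 2** *For every class $\mathcal F$ of experts,*
$$V_n(\mathcal F)\le4\sqrt{2n}\int_0^{1/4}\sqrt{\ln N_\infty(\mathcal F,\varepsilon)}\,d\varepsilon .$$

**Proof.** Assume that the integral is finite, and for $0\le D\le1$ put
$$h(D)=4\sqrt{2n}\int_0^{D/4}\sqrt{\ln N_\infty(\mathcal F,\varepsilon)}\,d\varepsilon .$$
Say that a strategy is *inside* a finite class if it always predicts a convex combination of the predictions of that class. We show by induction on $|\mathcal G|$ that every finite nonempty $\mathcal G\subseteq\mathcal F$ of diameter $D$ has a strategy $P$ inside it with $R_n(P,\mathcal G)\le h(D)$.

If $D=0$, follow any member of $\mathcal G$. Otherwise, use a $D/4$-cover of $\mathcal F$ to split $\mathcal G$ into at most $N_\infty(\mathcal F,D/4)$ nonempty parts of diameter at most $D/2$. Each part is a proper subset of $\mathcal G$, so it has a strategy inside it with regret at most $h(D/2)$. These strategies are all inside $\mathcal G$, hence at mutual distance at most $D$. Lemma 1 combines them into a strategy $P$ inside $\mathcal G$ with
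$$R_n(P,\mathcal G)\le h(D/2)+D\sqrt{(n/2)\ln N_\infty(\mathcal F,D/4)}\le h(D).$$
The last step uses $N_\infty(\mathcal F,\varepsilon)\ge N_\infty(\mathcal F,D/4)$ on $[D/8,D/4]$. This completes the induction.

Now take $\mathcal G$ to be a finite $\varepsilon$-cover of $\mathcal F$. Then $R_n(P,\mathcal F)\le h(1)+n\varepsilon$, and $\varepsilon>0$ is arbitrary. $\square$

**Remark.** Since $\delta(1-2\delta)\le1/8$, the constant in (2) exceeds $8>4\sqrt2$. So for small enough $\varepsilon$ the finite construction above gives an explicit strategy satisfying (2). (If the integral is zero, the class has diameter zero and any expert will do.)

## 4 Lower bounds

Suppose that each round $t$ has a *state* $\sigma_t$ in a finite set $\mathcal S$, determined by the bits preceding $y_t$. These may include a prefix, shown to all strategies before round 1, in which case the maximum defining $R_n$ also ranges over the prefix. Let $\mathcal F_\sigma$ be the class of all experts $F_t=f(\sigma_t)$ with $f:\mathcal S\to[0,1]$.

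From now on the bits $Y_t$, including those of the prefix, are independent and fair. Define
$$K_n=\sum_{t=1}^n\sum_{u=1}^n\mathbf P\{\sigma_t=\sigma_u\}.$$

**Theorem 3** *For any such states,*
$$V_n(\mathcal F_\sigma)\ge\frac{n^{3/2}}{12\sqrt{K_n}} .$$

**Proof.** Put $Z_t=2Y_t-1$. For each state $s$, define its signed count and its number of visits by
$$X_s=\sum_{t\le n:\ \sigma_t=s}Z_t,\qquad T_s=|\{t\le n:\sigma_t=s\}| .$$
Write $\|X\|_p=\big(\sum_s\mathbf E|X_s|^p\big)^{1/p}$, and similarly for $T$. Note that $\sum_sT_s=n$ and $\|T\|_2^2=K_n$.

For $p\in[0,1]$ we have $|p-Y_t|=\frac12-(p-\frac12)Z_t$. Thus every strategy has expected loss $n/2$. The expert given by $f$ has loss $n/2-\sum_s(f(s)-\frac12)X_s$, whose minimum over $f$ is $n/2-\frac12\sum_s|X_s|$. Since worst-case regret is at least expected regret,
$$V_n(\mathcal F_\sigma)\ge\tfrac12\|X\|_1 . \tag{3}$$

Fix $s$ and follow the running values $(x,m)$ of $(X_s,T_s)$, starting from $(0,0)$. Whether $\sigma_t=s$ is decided before $Y_t$ is drawn. If $\sigma_t\ne s$, the pair does not move. If $\sigma_t=s$, it moves to $(x\pm1,m+1)$ with a fair sign. In such a move, the mean change of $x^2-m$ is zero, and the mean change of $x^4-6mx^2$ is
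$$(6x^2+1)-6(x^2+m+1)=-6m-5<0 .$$
Hence $\mathbf EX_s^2=\mathbf ET_s$ and $\mathbf EX_s^4\le6\,\mathbf E[T_sX_s^2]$. Summing over $s$ and using the Cauchy–Schwarz inequality,
$$\|X\|_2^2=n,\qquad\|X\|_4^4\le6\,\|T\|_2\,\|X\|_4^2 ,$$
so that $\|X\|_4^2\le6\sqrt{K_n}$. Hölder's inequality, applied to $X^2=|X|^{2/3}|X|^{4/3}$ with exponents $3/2$ and $3$, now gives
$$n^{3/2}=\|X\|_2^3\le\|X\|_1\|X\|_4^2\le6\sqrt{K_n}\,\|X\|_1 .$$
Together with (3), this proves the theorem. $\square$

## 5 Markov experts

As in [4], the sequence carries a prefix $y_{1-k},\dots,y_0$. The class $\mathcal M_k$ is then $\mathcal F_\sigma$ for the states $\sigma_t=(y_{t-k},\dots,y_{t-1})\in\{0,1\}^k$.

**Theorem 4** *For all $k\ge1$ and $n\ge1$,*
$$\frac1{17}\min\big\{n,\sqrt{2^kn}\big\}\le V_n(\mathcal M_k)\le\min\Big\{\frac n2,\sqrt{\frac{\ln2}{2}\,2^kn}\Big\}.$$
*In particular, $V_n(\mathcal M_k)\ge\sqrt{2^kn}/17$ whenever $n\ge2^k$, and (1) holds with $C_1=1$ and $C_2=1/17$.*

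**Proof.** Let $u<t$. The event $\sigma_t=\sigma_u$ consists of the $k$ equations $Y_{t-i}=Y_{u-i}$, $i=k,\dots,1$. Reveal the bits in order of time. Each equation asks a new bit to equal one already revealed, so it has probability $1/2$ given the preceding equations. Thus $\mathbf P\{\sigma_t=\sigma_u\}=2^{-k}$, whether or not the two blocks overlap. (This fact is standard in the study of repeated blocks; compare [9].) Therefore
$$K_n=n+n(n-1)2^{-k}\le2\max\{n,\,n^22^{-k}\}.$$
The lower bound follows from Theorem 3, since $12\sqrt2<17$.

For the upper bound, always predicting $1/2$ gives regret at most $n/2$. Also, the loss is affine in $f$, so on every sequence some best expert is among the $2^{2^k}$ with values in $\{0,1\}$. For each prefix, apply Lemma 1 to these experts with $D=1$. $\square$

## 6 Conclusion and remarks

The minimax regret for Markov experts is of order $\min\{n,\sqrt{2^kn}\}$, uniformly in $n$ and $k$. The condition $n\ge2^k$ in Theorem 4 is best possible up to a constant factor, because $V_n\le n/2$.

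The random prefix is only a convenience. The proof of Theorem 3 applies unchanged to any fixed prefix. In that case $\min\{k,t-1\}$ of the equations in Section 5 involve a new random bit, so $\mathbf P\{\sigma_t=\sigma_u\}\le2^{-k}+2^{-(t-1)}$ for $u<t$. This adds at most $2\sum_{j\ge1}j2^{-j}=4$ to $K_n$, and the order of the regret is the same.

We have not treated the results of [4] on static experts and linear predictors, or its general lower bound by packing numbers, which our proof bypasses. The formula for static experts is deduced in [4] from [2], and already has a short proof by Cover's argument [6, 14].
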